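# On the Limits of Noise in Learning Recurrent Neural Networks: A Dichotomy for Unbounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recurrent networks with $w$ unbounded parameters that classify sequences of length $T$, with independent $\mathcal N(0,\sigma^2)$ noise on every unit. Fathollah Pour and Ashtiani (2023) proved that this noise makes the sample complexity of sigmoid networks logarithmic in $T$, and asked what happens for unbounded activations. We answer the question for every locally Lipschitz activation that is eventually convex or concave at each end of the line. A logarithmic bound holds if and only if the activation is the sum of an affine function and a bounded function. In that case the sample complexity is $O(w^4\log(wT/\sigma))$, even if the state grows exponentially. In every other case, however slowly the activation grows, it is $\Omega(wT)$ for all $\sigma\le 1/\sqrt{\log(wT)}$. At constant $\sigma$, networks of size polylogarithmic in $T$ already need $\Omega(T)$ samples.

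## 1 Introduction

A Recurrent Neural Network (RNN) applies one block of neurons to each element of a sequence. With exact arithmetic it can read a new digit of its weights at every step, so learning it can take $\Omega(wT)$ samples (Koiran and Sontag, 1998). Fathollah Pour and Ashtiani (2023) showed that a little noise removes this obstacle for sigmoid networks: $\widetilde O(w\log(T/\sigma))$ samples suffice, with no restriction on the weights. They left unbounded activations open.

For ReLU, one expects trouble for a simple reason. The function is homogeneous, so a network can enlarge all its signals until the noise is negligible. Rescaling does not settle the general question, however. The activations $\operatorname{asinh}x$ and $\log\log(e+x_+)$ rescale to step functions, and $x+\operatorname{asinh}x$ and $x+\tanh x$ rescale to the identity. Threshold and linear RNNs of fixed size have VC dimension $O(\log T)$ even without noise (Koiran and Sontag, 1998; Dasgupta and Sontag, 1996). This suggests that all four activations are harmless. In fact only the last one is.

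Call an activation *almost affine* if it is an affine function plus a bounded function. Our results assume a mild regularity condition (Definition 3).

**Theorem 1** (Informal version of Theorem 7). *If the activation is not almost affine, then learning noisy RNNs requires $\Omega\big(wT/(1+\sigma^2\log(wT))^2\big)$ samples.*

The usual way to read digits is to iterate an expanding map, which also amplifies the noise. For slowly growing activations we instead build a *contraction* of the plane that maps an unbounded region twice over itself. Contraction keeps the accumulated noise bounded, and the two preimages let the initial state encode any bit string.

The theorem cannot be extended to any other activation satisfying the regularity condition.

**Theorem 2** (Informal version of Theorem 9). *If the activation is almost affine, then $O(w^4\log(wT/\sigma))$ samples suffice for learning noisy RNNs.*

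The proof for the sigmoid covers the recurring block in total variation distance. No finite cover of that kind exists here, even for the identity activation. We show instead that all unstable behavior is confined to at most $w$ directions in the space of noise sequences. In those directions we compare networks through the volumes of the cells of a hyperplane arrangement.

| Activation | Examples | Dependence on $T$ with noise |
|---|---|---|
| Bounded | sigmoid, $\tanh$ | $O(\log T)$ |
| Unbounded, almost affine | soft thresholding, $x\pm\tanh x$ | $\Theta(\log T)$ |
| Not almost affine | ReLU, GELU, $x^2$, $\operatorname{asinh}x$, $\log\log(e+x_+)$, $x+\operatorname{asinh}x$ | $\Omega(T)$ |

Section 2 gives the definitions. Sections 3 and 4 state the lower and upper bounds, and Section 5 outlines the covering argument. Sections 6 and 7 discuss open questions and earlier work. The appendices contain the proofs.

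## 2 Preliminaries

### 2.1 Notations

For a vector, $\|\cdot\|$ is the maximum norm. For a matrix it is the largest absolute row sum. Activations act coordinatewise. Let $S(x)=1/(1+e^{-x})-1/2$ be the centered sigmoid. We fix a margin $\gamma\in(0,1/2)$. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\gamma$ and the activation.

### 2.2 Noisy recurrent networks

**Definition 3** (Activations). A function $\phi:\mathbb R\to\mathbb R$ is *tame* if it is locally Lipschitz and, for some $x_0$, it is convex or concave on each of $(-\infty,-x_0]$ and $[x_0,\infty)$. It is *almost affine* if $\phi(x)-ax$ is bounded for some $a\in\mathbb R$.

Every activation in the table is tame. Monotonicity is not required.

**Definition 4** (Noisy Recurrent Class). A network with $p$ inputs and $d$ state neurons consists of affine maps $\mathcal A_l:\mathbb R^{p_{l-1}}\to\mathbb R^{p_l}$ for $1\le l\le k$, where $p_0=d+p$ and $p_k=d+1$. On input $U=(u_1,\dots,u_T)\in[-1/2,1/2]^{p\times T}$ it starts from $s_0=0$, and in step $t$ it computes
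$$v^0=(s_{t-1},u_t),\qquad y^l=\mathcal A_l(v^{l-1}+z_t^{l-1}),\qquad v^l=\phi(y^l).$$
All noise coordinates are independent $\mathcal N(0,\sigma^2)$ variables. The state $s_t$ consists of the first $d$ coordinates of $v^k$, and $o_t$ is the last coordinate of $y^k$. The hypothesis of the network is $h(U)=\mathbb E\,S(o_T)$.

The network has *size* at most $w$ if $\sum_l p_l\le w$ and at most $w$ weights and biases are nonzero. The class of these hypotheses is $\mathcal H_\phi(p,w,T,\sigma)$.

The derandomized class of Fathollah Pour and Ashtiani (2023) with $w$ weights is contained in $\mathcal H_S(p,2w,T,\sigma)$. We keep their sigmoid at the final output, so that the margin has the same meaning for all $\phi$.

Two conventions differ from theirs. We allow biases, and our lower bounds use them. We also count only nonzero parameters. The latter choice affects the powers of $w$ in the lower bounds, but not the dichotomy in $T$.

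### 2.3 PAC learning with ramp loss

**Definition 5** (Sample Complexity). The ramp loss of $h$ on $(U,y)$, with $y\in\{-1,1\}$, is $\min\{1,(1-yh(U)/\gamma)_+\}$. The sample complexity of a class is the least number of i.i.d. examples with which some learner, for every distribution, has expected ramp loss within $\epsilon$ of the infimum over the class with probability at least $1-\delta$. We write $m_\phi$ for the maximum over $p$ of the sample complexity of $\mathcal H_\phi(p,w,T,\sigma)$.

**Definition 6** (Shattering). A class *shatters* $U_1,\dots,U_D$ if for every $y\in\{-1,1\}^D$ it contains an $h$ with $y_ih(U_i)\ge\gamma$ for all $i$.

## 3 A lower bound for activations that are not almost affine

**Theorem 7** (Linear Lower Bound). *Let $\phi$ be tame and not almost affine. Let $\sigma\ge0$ and $\rho=1+\sigma^2\log(wT)$. If $w\ge C\rho^2$ and $T\ge C\log w$, then for some $p$ the class $\mathcal H_\phi(p,w,T,\sigma)$ shatters at least $cwT/\rho^2$ sequences. Hence, for $\epsilon,\delta<1/64$,*
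$$m_\phi=\Omega\left(\frac{wT/\rho^2+\log(1/\delta)}{\epsilon^2}\right).$$
*For $\sigma=0$, the conclusion holds for every tame $\phi$ that is not affine.*

A *shallow map* has the form $G(x)=g+W\phi(Vx+g')$. When it is iterated by a noisy network, the noise of its neurons is multiplied by the outer matrix $W$. The main step is the following lemma, which produces any bit string in spite of such errors.

**Lemma 8** (A Noise-Resistant Tape). *Let $\phi$ be tame and not almost affine. There are disjoint compact sets $K_0,K_1\subset\mathbb R$ with the following property. For every $n\ge1$ and all bits $b_0,\dots,b_n$, there are a shallow map $G$ with at most four coordinates, at most twelve neurons and $W\ne0$, and a point $x^*$, such that whenever*
$$\|X_0-x^*\|\le\|W\|,\qquad \|X_t-G(X_{t-1})\|\le\|W\|\quad(1\le t\le n),$$
*the last coordinate of $X_t$ lies in $K_{b_t}$ for all $0\le t\le n$.*

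The hardest case is an activation that departs from a line at most logarithmically. After a normalization, we use the map
$$(x,h)\longmapsto\kappa\Big(\phi(x)+\phi(h-x)-\phi(h),\ \ \phi(h/2)-\tfrac12\phi(h)\Big).$$
It folds the interval $[0,h]$ over a much shorter interval, and it is a contraction for small $\kappa$. The first coordinate is a Cauchy difference. This choice is suggested by the theorem of Hyers (1941) that a function with bounded Cauchy difference is within bounded distance of an additive function.

To obtain Theorem 7, we run many tapes in parallel and let the input select one tape and one time. See Appendix B.

## 4 PAC learning with almost affine activations

**Theorem 9** (Logarithmic Upper Bound). *Let $\phi$ be tame and almost affine. For all $w,T\in\mathbb N$, $\sigma\in(0,1]$ and $\epsilon,\delta\in(0,1)$,*
$$m_\phi=O\left(\frac{w^4\log\frac{2wT}{\epsilon\sigma}+\log(1/\delta)}{\epsilon^2}\right).$$

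By the last sentence of Theorem 7, the exponential gap between noisy and noiseless networks therefore holds for every tame, almost affine activation that is not affine. We also obtain the classification.

**Corollary 10** (Main Result). *Fix $\epsilon,\delta<1/64$. For tame $\phi$, the following are equivalent.*

1. *$\phi$ is almost affine.*
2. *For every $w$ there is a $C_w$ such that $m_\phi\le C_w\log(T/\sigma)$ for all $T\ge2$ and $\sigma\in(0,1]$.*
3. *For some fixed $\sigma\in(0,1]$, $m_\phi$ is bounded by a polynomial in $w$ and $\log T$.*

*Proof.* Theorem 9 shows that 1 implies 2 and 3. If 1 fails, Theorem 7 gives $m_\phi=\Omega(T)$ for a large constant $w$ and $\sigma=1/\sqrt{\log T}$. It gives the same bound for any fixed $\sigma$ and $w=\lceil\log^3T\rceil$. ∎

For unbounded activations, the logarithm of $T$ in Theorem 9 cannot be removed. Nor can the dependence on $w$ be made nearly linear in general.

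**Proposition 11** (Limits of the Upper Bound). *The following hold for a suitable $p$.*

*(a) If $\phi$ is unbounded and almost affine, $\sigma\le1$, $w\ge C$ and $T\ge w^4$, then $\mathcal H_\phi(p,w,T,\sigma)$ shatters $\Omega(w\log T)$ sequences.*

*(b) If $\phi(x)=\operatorname{sign}(x)(|x|-1)_+$, $T\ge w\ge C$ and $\sigma\le c/(w\sqrt{\log T})$, then it shatters $\Omega(w^2)$ sequences.*

Some regularity is also needed. The function $x+\sin x$ is monotone, Lipschitz and almost affine, yet it satisfies the lower bound of Theorem 7. Appendix D proves these claims.

## 5 Covering networks with unbounded states

Theorem 9 follows from a cover that works for all inputs at once. Put $\mathcal L=\log\frac{2wT}{\epsilon\sigma}$.

**Theorem 12** (Uniform Cover). *Under the assumptions of Theorem 9, $\mathcal H_\phi(p,w,T,\sigma)$ has an $\epsilon$-cover in the supremum norm of size $\exp(O(w^4\mathcal L))$.*

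### 5.1 A linear system driven by innovations

Write $\phi(x)=ax+\psi(x)$ with $\psi$ bounded. A bounded convex or concave function on a half-line is monotone, so $\psi$ has finite total variation. Let $K\ge1$ bound both $|\psi|$ and its variation.

Fix the layer widths and the positions of the parameters that may be nonzero. Let $\theta\in\mathbb R^w$ list those parameters.

Each step uses $q=p_0+\dots+p_{k-1}$ noisy values. A neuron with pre-activation $y$ has noisy value $ay+(\psi(y)+z)$, and we call $\psi(y)+z$ its *innovation*. For an input, or a coordinate of $s_0$, the innovation is the whole noisy value.

List the innovations in their order of use as $Y=(Y_1,\dots,Y_T)\in\mathbb R^n$, where $n=qT$. The density of $Y$ is
$$\varrho_\theta(Y)=\prod_{i=1}^n\frac1{\sqrt{2\pi}\sigma}\exp\left(-\frac{(Y^{(i)}-\mu_i(Y))^2}{2\sigma^2}\right).\tag{5.1}$$
Here $\mu_i$ is zero, or an entry of $U$, or $\psi$ of a pre-activation determined by earlier innovations. In particular $|\mu_i|\le K$.

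Let $y_t$ collect all pre-activations computed in step $t$. Let $X_t$ collect those of the state neurons, with $X_0=0$. Then
$$X_t=AX_{t-1}+BY_t+e,\qquad y_t=EX_{t-1}+DY_t+e',\tag{5.2}$$
where all coefficients are polynomials in $\theta$ of degree at most $w$. Thus $y=\beta+HY$, where $H$ is block lower triangular, with blocks $H_0=D$ and $H_l=EA^{l-1}B$ at lag $l\ge 1$. The entries of $\beta$ and $H$ have degree at most $wT$ and do not depend on $U$.

For a row $\alpha=(t,j)$ of $H$, define its *scale* by
$$N_\alpha=\max\{|(H_l)_{ji}|:0\le l\le\min(d,t-1),\ 1\le i\le q\}.$$

### 5.2 Isolating the unstable directions

Recent noise spreads each pre-activation at its own scale.

**Lemma 13** (Anti-Concentration). *Let $\Gamma=(1+K/\sigma)^{q(d+1)}$. If $N_\alpha>0$, then $\Pr[|y_\alpha-b|\le\Delta N_\alpha]\le\Gamma\Delta$ for all $b\in\mathbb R$ and $\Delta>0$.*

Older innovations can have exponentially larger coefficients. The next lemma confines their effect to at most $d$ directions.

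**Lemma 14** (Few Unstable Directions). *Let $Q=[A^{T-1}B,\dots,AB,B]$ and $M=q(d+1)(2(T+d))^d$. If $QY=0$, then $|(HY)_\alpha|\le MN_\alpha\|Y\|$ for every $\alpha$. If $N_\alpha=0$, then row $\alpha$ of $H$ is zero.*

On $\ker Q$ we can therefore round the normalized coefficients. In the remaining directions, feedback may concentrate $Y$ on exponentially small sets whose positions are extremely sensitive to $\theta$. We do not record those positions. We cut the remaining directions into polyhedral cells on which (5.1) is nearly constant, and record only the volume of each cell up to a small relative error. Appendix C shows that these data nearly determine the hypothesis, and counts their possible values.

The argument uses the network only through (5.1) and (5.2). It therefore also allows skip connections and noiseless linear neurons, stable or not.

## 6 Conclusion and future work

Among tame activations, noise gives sample complexity logarithmic in $T$ exactly when the nonlinear part of the activation is bounded. The activation itself need not be bounded, and slow growth of the nonlinear part is not enough.

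Three quantitative questions remain. The optimal power of $w$ in Theorem 9 lies between $2$ and $4$. At constant $\sigma$, Theorem 7 uses size at least of order $\log^2T$, and we have not classified the regime in which both $w$ and $\sigma$ stay fixed. Finally, our weights for $\operatorname{asinh}$ are towers of exponentials, and it would be interesting to find the rate under a bound on the weights.

## 7 More on related work

The closest work is that of Fathollah Pour and Ashtiani (2022, 2023), who developed total variation covers for noisy sigmoid networks. Maass and Orponen (1998) and Maass and Sontag (1999) showed that analog noise severely limits recurrent computation on a bounded state space. The former paper also derives a VC dimension bound.

Without noise, Koiran and Sontag (1998) bounded the VC dimension of RNNs for several families of activations. Reading stored bits by iterating a map is a classical device from this literature. Dasgupta and Sontag (1996) obtained logarithmic bounds for linear recurrences, and Proposition 11(a) is a noisy counterpart of their lower bound.

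Norm-based bounds apply to unbounded activations, but can grow exponentially with $T$ when the recurrent weights are large (Chen et al., 2020; Cheng et al., 2024). Bartolomaeus et al. (2021) studied generalization for stochastic RNNs with the identity activation. Hanneke et al. (2026) and Doron-Arad et al. (2026) studied the effect of generation length in the different setting of autoregressive learning.

Our upper bound uses three familiar tools: solving unstable linear recurrences backwards in time, as in stable inversion (Devasia et al., 1996); choosing coordinates by a maximal determinant; and counting sign patterns of polynomials (Warren, 1968; Goldberg and Jerrum, 1995).

## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- W. Bartolomaeus, Y. Boutaib, S. Nestler and H. Rauhut. Path classification by stochastic linear recurrent neural networks. arXiv:2108.03090, 2021.
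- M. Chen, X. Li and T. Zhao. On generalization bounds of a family of recurrent neural networks. *AISTATS*, 2020.
- X. Cheng, K. Huang and S. Ma. Generalization and risk bounds for recurrent neural networks. arXiv:2411.02784, 2024.
- B. Dasgupta and E. Sontag. Sample complexity for learning recurrent perceptron mappings. *IEEE Trans. Inf. Theory*, 1996.
- S. Devasia, D. Chen and B. Paden. Nonlinear inversion-based output tracking. *IEEE Trans. Autom. Control*, 1996.
- I. Doron-Arad, I. Mehalel and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
- A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022.
- A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. *NeurIPS*, 2023. arXiv:2305.18423.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
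- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- D. Hyers. On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA*, 1941.
- P. Koiran and E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 1998.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.
- W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 1999.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

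## A Miscellaneous facts

**Lemma 15** (Warren, 1968; Goldberg and Jerrum, 1995). *A list of $s\ge w$ real polynomials of degree at most $D\ge1$ in $w$ variables realizes at most $(8eDs/w)^w$ sign vectors in $\{-,0,+\}^s$.*

We also apply this to rational functions with nonvanishing denominators, by multiplying numerator and denominator together.

**Lemma 16.** *A class that shatters $D\ge1$ points has sample complexity $\Omega((D+\log(1/\delta))/\epsilon^2)$ for $\epsilon,\delta<1/64$.*

*Proof.* Consider distributions supported on those points. The 0-1 risk of each labeling equals the ramp risk of a hypothesis realizing it with margin $\gamma$. The ramp loss of any predictor dominates the 0-1 loss of its sign. A ramp learner thus gives an agnostic 0-1 learner for a class of VC dimension $D$. The stated bound for such learners is Theorem 5.2 of Anthony and Bartlett (1999). ∎

**Lemma 17.** *If $\phi$ is continuous and not affine, compositions of shallow maps uniformly approximate every continuous function on a compact subset of $\mathbb R^r$. Finitely many such approximations can be chosen with a common length.*

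*Proof.* If $\phi$ is not a polynomial, one shallow map suffices (Leshno et al., 1993). Otherwise, finite differences of $\phi$ give $x$ and $x^2$ exactly, and hence products. Every polynomial is then a composition of shallow maps. Apply the Weierstrass theorem and pad with identity maps. ∎

## B Proof of lower bound

### B.1 Implementing a shallow map

**Lemma 18.** *Let $\phi$ be unbounded, let $G(x,u)=g+W\phi(V(x,u)+g')$, and fix $x^*$ and $\lambda>0$. There is a one-layer network, with one more state neuron than $G$ has neurons, in which an affine function of the noisy state satisfies*
$$X_0=x^*+Wz_0+e_0,\qquad X_t=G(X_{t-1},\tilde u_t)+Wz_t+e_t\quad(1\le t<T).$$
*Here $\tilde u_t$ is the noisy input, $(z_t,z_t^\circ)$ is the noise on $s_t$, and $\|e_t\|\le\lambda|z_t^\circ|$. The value $o_T$ can be any affine function of $X_{T-1}$. For $\sigma=0$ it suffices that $\phi\not\equiv0$.*

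*Proof.* Give the extra neuron a constant pre-activation $\zeta$. Its noisy value $\tilde s^\circ$ is $z_0^\circ$ initially and $\phi(\zeta)+z_t^\circ$ afterwards. With $\tilde s$ the noisy values of the other state neurons, put
$$X=g+W\tilde s+(x^*-g)\big(1-\tilde s^\circ/\phi(\zeta)\big).$$
Give those neurons the pre-activations $V(X,\tilde u)+g'$. The identities hold with $e_t=-(x^*-g)z_t^\circ/\phi(\zeta)$. Now take $|\phi(\zeta)|$ large. ∎

We call the coordinates of $X$ *registers*. If each register combines $O(1)$ neurons, the network's size is linear in the number of neurons, inputs and nonzero entries of $V$.

### B.2 An alternative for tame activations

Replacing $\phi$ by $\pm\phi(\pm x+x_0)$ plus a constant changes neither the available shallow maps nor $\|W\|$. We call this *normalizing*. A *$\Lambda$-fold of height $R>0$* is a function
$$J(x)=\phi(m+hx)+\phi(m-hx)-2\phi(m)$$
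that satisfies $|J(1)|=R$ and is $\Lambda R$-Lipschitz on $[-5/4,5/4]$. Necessarily $\Lambda\ge1$.

**Lemma 19.** *If $\phi$ is tame and not almost affine, at least one of the following holds.*

*(a) For some $\Lambda$ there are $\Lambda$-folds of arbitrarily large height.*

*(b) After normalizing, $\phi(x)=ax+\psi(x)$, where $\psi$ is $L$-Lipschitz on $\mathbb R$, $\psi(0)=0$, $\psi(x)\to\infty$ as $x\to\infty$, and $0\le\psi'(x)\le L/x$ for almost every $x>0$.*

*Proof.* Consider either tail, normalized so that $\phi$ is concave on $(0,\infty)$. Let $\mu=-\phi''$, a locally finite measure there. For a compact interval $I$, let $kI$ be its concentric dilation by $k$. Call $I$ admissible if $5I\subset(0,\infty)$.

Suppose that $|I|\mu(I)$ is unbounded over admissible intervals, and take one for which it is large. If $\mu(\frac52I)>10\mu(I)$, then one of the five equal closed subintervals $I'$ of $\frac52I$ has $\mu(I')>2\mu(I)$. It satisfies $|I'|\mu(I')>|I|\mu(I)$ and $5I'\subset5I$. Replace $I$ by $I'$ and repeat. The process stops, because the original $5I$ has finite measure.

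We may thus assume $\mu(\frac52I)\le10\mu(I)$. Let $m$ be the center of $I$ and $h=|I|$. Then
$$|J(1)|=\int(h-|x-m|)_+\,d\mu(x)\ge\tfrac12h\mu(I).$$
Also $|J'|\le h\mu(\frac52I)\le20|J(1)|$ almost everywhere on $[-5/4,5/4]$. This gives (a).

Otherwise, $|I|\mu(I)$ is bounded on both tails. The interval $[x,4x/3]$ is admissible, so summing a geometric series gives $\mu([x,\infty))=O(1/x)$. Hence $\phi$ is Lipschitz, and $\phi'$ approaches finite limits $a_\pm$ at $\pm\infty$ at rate $O(1/|x|)$.

If $a_+\ne a_-$, take $m=0$ and $h\to\infty$. Then $J(1)=(a_+-a_-+o(1))h$ and $J$ is $O(h)$-Lipschitz, which gives (a).

If $a_+=a_-=a$, then $\phi(x)-ax$ is unbounded on some tail. Normalize that tail to be concave on $(0,\infty)$, with value zero at zero. The derivative of the resulting $\psi$ decreases to zero, and (b) follows. ∎

### B.3 Proof of Lemma 8

**Case (a).** Take a $\Lambda$-fold of height $R$ and put $G=3J/J(1)-2$, so that $\|W\|=6/R$. We have $G(0)=-2$ and $G(\pm1)=1$. Every point of $[-1,1]$ therefore has both a positive and a negative preimage in $[-1,1]$. These preimages have absolute value at least $1/(3\Lambda)$, because $G$ is $3\Lambda$-Lipschitz on $[-5/4,5/4]$.

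Start from $x_{n+1}=0$ and choose preimages backwards, with $x_t>0$ exactly when $b_t=1$. Put $x^*=x_0$. For large $R$, induction gives
$$|X_t-x_t|\le(t+1)(3\Lambda)^t\,\frac6R\le\frac1{6\Lambda}\qquad(t\le n).$$
The lemma holds with $K_1=[1/(6\Lambda),5/4]$ and $K_0=-K_1$.

**Case (b).** For a constant $H>0$ chosen below, define
$$\begin{aligned}
P(x,h)&=\psi(x)+\psi(h-x)-\psi(h),& M(h)&=2\psi(h/2)-\psi(h),\\
D(x,h)&=M(h)-M(x),&\Theta(v)&=2\psi(v+H)-\psi(v)-\psi(v+2H).
\end{aligned}$$
Linear terms cancel in each expression. We may therefore replace $\psi$ by $\phi$, so all four functions are shallow. Since $0\le\psi(x)-\psi(x/2)\le L$ for $x\ge0$,
$$\psi(x)-2L\le M(x)\le\psi(x).\tag{B.1}$$
Let $\kappa=1/(8L)$ and $F(x,h)=\kappa(P(x,h),M(h)/2)$. This map is $\frac12$-Lipschitz on $\mathbb R^2$ in the maximum norm.

*Encoding the bits.* Suppose $0\le x'\le h'$ and $h'>0$. As $M(0)=0$ and $M(h)\to\infty$, some $h>0$ has $\kappa M(h)=2h'$. The inequality $M(h)\le Lh$ gives $h\ge h'$.

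The function $\kappa P(\cdot,h)$ vanishes at $0$ and $h$, and equals $2h'$ at $h/2$. Hence $F(x,h)=(x',h')$ has a solution $x$ in each half of $[0,h]$.

For a solution in the right half, (B.1) gives $|D(x,h)|\le3L$. For one in the left half, $\psi(h-x)\ge\psi(h)-L$, and so
$$M(x)\le\psi(x)\le P(x,h)+L\le M(h)/2+L.$$
In that case $D(x,h)\ge h'/\kappa-L$.

Start from $(x_{n-1},h_{n-1})=(0,h^*)$ and choose preimages back to time $-2$. Use the right half at time $t-2$ exactly when $b_t=1$. Writing $D_t=D(x_{t-2},h_{t-2})$, we obtain
$$b_t=1\ \Rightarrow\ |D_t|\le3L,\qquad b_t=0\ \Rightarrow\ D_t\ge h^*/\kappa-L.$$

*Decoding the bits.* Put
$$G(x,h,v,o)=(F(x,h),D(x,h),\Theta(v)),\qquad x^*=(x_0,h_0,D_1,\Theta(D_0)).$$
The number $\omega=\|W\|$ does not depend on $n$, $H$ or $h^*$. By contraction, the first two coordinates of $X_t$ stay within $2\omega$ of the exact orbit. As $D$ is $4L$-Lipschitz, the last coordinate of $X_t$ is within $\omega$ of $\Theta(v)$ for some $v$ with
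$$|v-D_t|\le\omega':=(8L+1)\omega.$$

The function $\Theta$ is $4L$-Lipschitz, equals $M(2H)$ at zero, and tends to zero at $+\infty$. First choose $H$ so that
$$M(2H)\ge4L(3L+\omega')+2\omega+2.$$
Then choose $h^*$ so that $|\Theta(v)|\le1$ for all $v\ge h^*/\kappa-L-\omega'$. The lemma holds with $K_0=[-\omega-1,\omega+1]$ and $K_1=[\omega+2,2M(2H)]$. ∎

### B.4 Proof of Theorem 7

*Gates.* Represent the Boolean values by $I_0=[-1/4,1/4]$ and $I_1=[3/4,5/4]$. Input bits use $\frac12I_0$ and $\frac12I_1$, and tape bits use $K_0$ and $K_1$. We need two gates: binary OR, and
$$(\ell,u,b)\longmapsto\ell\vee(u\wedge b),$$
where $u$ is an input bit and $b$ is a tape bit. Both are continuous on their compact domains.

By Lemma 17, compositions of a fixed number $k$ of shallow maps approximate both gates within $1/8$. Give each stage its own registers, so that a gate has delay $k$. By continuity, there is a constant $\delta_1\in(0,1/8]$ such that noise of magnitude at most $\delta_1$ adds an error of at most $1/8$, provided $\lambda\le1$ in Lemma 18. The gates then map valid representations to valid representations. Initialize their registers as though they had always received valid representations of zero.

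*The network.* Let $s$ be a power of two. Take $s$ tapes from Lemma 8, storing arbitrary bits $b_{j,t}$. Give tape $j$ its own input coordinate and a latch obeying
$$\ell_{j,t+k}=\ell_{j,t}\vee(u_{j,t+1}\wedge b_{j,t}).$$
Feed the latches to a complete binary tree of OR gates. Implement everything by Lemma 18, with $\lambda$ smaller than $1$ and than every tape's $\|W\|$. The size is $O(s)$. If all noise coordinates are at most $\delta_1$ in magnitude, every tape and gate works correctly.

Let $t^*=T-1-k\log_2s$. Consider the pairs $(j,t)$ with $0\le t\le t^*-k$ and $t\equiv t^*\pmod k$. Let $U_{j,t}$ have entry $1/2$ in coordinate $j$ at time $t+1$, and zeros elsewhere.

On this input, latch $j$ represents $b_{j,t}$ at time $t^*$ and all other latches represent zero. The root of the tree therefore represents $b_{j,t}$ at time $T-1$. Put $\gamma'=(\gamma+1/2)/2$. Taking $o_T$ to be a large multiple of the root's value minus $1/2$ gives
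$$(2b_{j,t}-1)S(o_T)\ge\gamma'.$$

*The noise.* Replace every state neuron and input by $\lceil C_1\rho\rceil$ copies, and let each reader use their average. This multiplies the size by $O(\rho^2)$. It reduces the effective noise variance to at most $1/(C_1\log(wT))$. The probability that some effective noise coordinate exceeds $\delta_1$ in magnitude is then at most
$$2wT\,(wT)^{-C_1\delta_1^2/2}\le\gamma'-\gamma$$
for a large constant $C_1$. Since $|S|\le1/2$, we get $(2b_{j,t}-1)h(U_{j,t})\ge\gamma$.

Choose $s$ as large as the size $w$ permits, so that $s=\Omega(w/\rho^2)$. The condition $T\ge C\log w$ leaves $\Omega(T)$ choices of $t$. This proves the shattering claim, and Lemma 16 gives the sample complexity.

Finally, suppose $\sigma=0$ and $\phi$ is tame and not affine. Some second difference of $\phi$ is nonzero, so there is a fold of some positive height. The exact orbit in Case (a) serves as a tape, and the rest of the proof is unchanged. ∎

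## C Proof of upper bound

We use the notation of Section 5.

### C.1 Proof of Lemma 13

Let $\alpha=(t,j)$, and condition on the innovations before step $\max(1,t-d)$. The value $y_\alpha$ is an affine function of the innovations from that step through step $t$. There are at most $q(d+1)$ of them, and one has coefficient $\pm N_\alpha$.

By (5.1), their conditional density is at most a product of copies of
$$g(x)=\sup_{|\mu|\le K}\frac{e^{-(x-\mu)^2/(2\sigma^2)}}{\sqrt{2\pi}\sigma}.$$
We have $\int g\le1+K/\sigma$ and $\sup g\le1/(2\sigma)$. Integrate first over the variable with coefficient $\pm N_\alpha$. The event restricts it to an interval of length $2\Delta$, which contributes at most $\Delta/\sigma$. Each other variable contributes at most $1+K/\sigma$. ∎

### C.2 Proof of Lemma 14

For $t\le d+1$, row $\alpha=(t,j)$ has at most $q(d+1)$ nonzero entries, all bounded by $N_\alpha$. Both claims follow. Assume now that $t>d+1$. For a polynomial, let $\|\cdot\|$ be its largest absolute coefficient.

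Write $\chi(\zeta)=\det(I-\zeta A)=\prod_{l=1}^d(1-\lambda_l\zeta)$, and consider the formal power series
$$\widehat H(\zeta)=\sum_{l\ge0}H_l\zeta^l=D+\zeta E(I-\zeta A)^{-1}B.$$
By the adjugate formula, $\chi\widehat H$ is a polynomial of degree at most $d$. Its coefficients involve only $H_0,\dots,H_d$, so
$$\|\chi\widehat H_{ji}\|\le N_\alpha\prod_l(1+|\lambda_l|).$$
If $N_\alpha=0$, this forces row $j$ of $\widehat H$ to vanish.

Suppose $QY=0$, and extend $Y$ by zeros after time $T$. The output of the linear part at any time $t'>T$ is $EA^{t'-T-1}QY=0$. Hence $f(\zeta)=\sum_{t'}(HY)_{t',j}\zeta^{t'-1}$ is a polynomial of degree less than $T$, and
$$\|\chi f\|\le q(d+1)N_\alpha\|Y\|\prod_l(1+|\lambda_l|).\tag{C.1}$$

We now divide by the factors of $\chi$ one at a time. Let $g$ have degree less than $T+d$, and put $r=(1-\lambda\zeta)g$. Solving forwards or backwards gives
$$g_i=\sum_{l\le i}\lambda^{i-l}r_l\quad\text{if }|\lambda|\le1,\qquad g_i=-\sum_{l>i}\lambda^{i-l}r_l\quad\text{if }|\lambda|>1.$$
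In either case $\|g\|\le(T+d)\|r\|/\max(1,|\lambda|)$. Apply this $d$ times to (C.1), and use $1+|\lambda|\le2\max(1,|\lambda|)$. We obtain $\|f\|\le MN_\alpha\|Y\|$. ∎

### C.3 Coordinates and cells

Let $r=\operatorname{rank}Q\le d$. Choose an $r\times r$ submatrix $Q_{I,J}$ of largest absolute determinant, breaking ties in a fixed way. By Cramer's rule, the entries of $P=-Q_{I,J}^{-1}Q_{I,J^c}$ lie in $[-1,1]$. Use the coordinates
$$v=Y_{J^c},\qquad\xi=Y_J-Pv.$$
This change of variables preserves volume, and $\ker Q=\{\xi=0\}$. If $r=0$, we regard $\mathbb R^0$ as one cell of volume one.

For $N_\alpha>0$ and $b\in\mathbb R$, we can write
$$\frac{y_\alpha-b}{N_\alpha}=f_{\alpha,b}(\xi)+\langle G_\alpha,v\rangle,\tag{C.2}$$
where
$$f_{\alpha,b}(\xi)=\frac{\beta_\alpha-b+H_{\alpha,J}\xi}{N_\alpha},\qquad G_\alpha=\frac{H_{\alpha,J}P+H_{\alpha,J^c}}{N_\alpha}.$$
Lemma 14, applied with $\xi=0$ and $v$ a coordinate vector, shows that the entries of $G_\alpha$ lie in $[-M,M]$. If $N_\alpha=0$, then $y_\alpha=\beta_\alpha$.

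Assume $\epsilon<1/10$. Choose the following quantities, none of which depends on $\theta$.

- Put $R=\lceil K+\sqrt{2\log(2n/\epsilon)}\rceil$, so that $\Pr[\|Y\|>R]\le\epsilon$.
- Put $Z=nRM+1$ and $\tau=\epsilon\sigma^2/(6nZ)$.
- Choose a nonempty set $\mathcal B$ of $O(1/\tau)$ breakpoints such that $\psi$ and $S$ oscillate by at most $\tau$ on each component of $\mathbb R\setminus\mathcal B$. This is possible because both have bounded variation.
- Let $\eta$ be the largest reciprocal of a positive integer for which $\Delta=(nR+1)\eta$ satisfies $\Delta\le\tau$ and $wT|\mathcal B|\Gamma\Delta\le\epsilon$.
- Let $\mathcal G=\eta\mathbb Z\cap[-Z,Z]$.

The logarithms of $Z$, $|\mathcal B|$ and $|\mathcal G|$ are $O(w^2\mathcal L)$.

List, in a fixed order, the affine functions $\xi_i-g$ and $f_{\alpha,b}(\xi)-g$, for $1\le i\le r$, $g\in\mathcal G$, $b\in\mathcal B$ and $N_\alpha>0$. Call them $\ell_1,\dots,\ell_m$. Then $\log(m+1)=O(w^2\mathcal L)$.

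For $\pi\in\{-,0,+\}^m$, let the *cell* $C_\pi(\theta)$ consist of the points of $[-Z,Z]^r$ at which these functions have sign vector $\pi$. At most $(m+1)^r$ cells have positive volume. Put
$$\nu=\epsilon\,(\sigma/2R)^n(m+1)^{-r}.$$

**Definition 20** (Similar Parameters). We call $\theta$ and $\theta'$ *similar* if the following hold.

1. They have the same $J$ and the same rows with $N_\alpha=0$. On those rows, they give the same sign to $\beta_\alpha-b$ for each $b\in\mathcal B$.
2. Corresponding entries of $P$, and of every $G_\alpha$, differ by at most $\eta$.
3. Whenever $\operatorname{vol}C_\pi(\theta)\ge\nu$, we have $\operatorname{vol}C_\pi(\theta')\ge(1-2\epsilon)\operatorname{vol}C_\pi(\theta)$. The same holds with $\theta$ and $\theta'$ exchanged.

### C.4 Similar parameters give close hypotheses

**Lemma 21.** *If $\theta$ and $\theta'$ are similar, then $|h_\theta(U)-h_{\theta'}(U)|\le7\epsilon$ for every $U$.*

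*Proof.* Fix $U$. Primes denote quantities belonging to $\theta'$. Call a pair $(v,\pi)$ *good* if $\|v\|\le R$, $\operatorname{vol}C_\pi(\theta)\ge\nu$, and some $\xi_0\in C_\pi(\theta)$ satisfies
$$|y_\alpha(v,\xi_0)-b|>\Delta N_\alpha\qquad\text{whenever }N_\alpha>0,\ b\in\mathcal B.\tag{C.3}$$

*Good pairs carry most of the probability.* Run the network $\theta$. Except with probability $\epsilon$ we have $\|Y\|\le R$, and then $\|v\|\le R$ and $\|\xi\|\le nR\le Z$. The density is at most $\sigma^{-n}$, so within this event the cells of volume below $\nu$ have probability at most
$$\sigma^{-n}(2R)^n(m+1)^r\nu=\epsilon.$$
By Lemma 13 and a union bound, the random point violates (C.3) with probability at most $\epsilon$. Its pair is therefore good with probability at least $1-3\epsilon$.

*The integrands nearly agree on a good pair.* Fix a good $(v,\pi)$ with witness $\xi_0$. Take any $\xi\in C_\pi(\theta)$ and any $\xi'\in C_\pi(\theta')$. We claim that $y'_\alpha(v,\xi')-b$ has the sign of $y_\alpha(v,\xi_0)-b$ for every $\alpha$ and every $b\in\mathcal B$.

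For $N_\alpha=0$ this is condition 1. Otherwise, $f_{\alpha,b}(\xi_0)$ and $f'_{\alpha,b}(\xi')$ have the same position relative to $\mathcal G$, and there are two possibilities.

- Both lie in $[-Z,Z]$. They then differ by at most $\eta$, so the two values of (C.2) differ by at most $\eta+nR\eta=\Delta$. The claim follows from (C.3).
- Both lie outside $[-Z,Z]$, on the same side. The inner products in (C.2) have magnitude at most $nRM<Z$, so they cannot change the sign.

The same argument applies to $y_\alpha(v,\xi)-b$. Thus $y_\alpha(v,\xi)$ and $y'_\alpha(v,\xi')$ have the same position relative to $\mathcal B$. It follows that $|\mu_i-\mu_i'|\le\tau$ for all $i$, and that $|S(o_T)-S(o_T')|\le\tau$.

We also have $\|\xi-\xi'\|\le\eta$, so the corresponding innovation vectors satisfy $\|Y-Y'\|\le\Delta\le\tau$. The residuals $Y^{(i)}-\mu_i$ of the two networks thus differ by at most $2\tau$. Their magnitudes are at most $Z+nR+K\le3Z$. By (5.1),
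$$|\log\varrho_\theta(Y)-\log\varrho_{\theta'}(Y')|\le6nZ\tau/\sigma^2=\epsilon.$$
Consequently,
$$\varrho_{\theta'}(Y')\big(S(o_T')+\tfrac12\big)\ge e^{-\epsilon}\varrho_\theta(Y)\big(S(o_T)+\tfrac12-\tau\big)_+.$$

*Integration.* The last inequality holds for every $\xi$ and $\xi'$ in the two cells. Average it over both cells and apply condition 3. Then integrate over $v$ and sum over $\pi$, keeping only good pairs. The integrand for $\theta'$ is nonnegative and its cells are disjoint, so
$$h_{\theta'}(U)+\tfrac12\ge e^{-\epsilon}(1-2\epsilon)\big(h_\theta(U)+\tfrac12-\tau-3\epsilon\big)_+\ge h_\theta(U)+\tfrac12-7\epsilon.$$
Exchanging $\theta$ and $\theta'$ completes the proof. ∎

### C.5 Counting the classes

**Lemma 22.** *The space $\mathbb R^w$ can be partitioned into $\exp(O(w^4\mathcal L))$ classes, each consisting of pairwise similar parameters.*

*Proof.* We refine the partition in three stages.

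*Stage 1: fixing the formulas.* Record $I$ and $J$. For each $\alpha$, record the position and sign of an entry attaining $N_\alpha$. There are at most $w(d+1)$ different maxima, each over at most $w(d+1)$ entries. This gives $\exp(O(w^2\mathcal L))$ classes.

On each class, the entries of $P$ and $G_\alpha$ and the coefficients of the $\ell_i$ are fixed rational functions of $\theta$. They have degree $(wT)^{O(1)}$ and nonvanishing denominators.

*Stage 2: fixing the combinatorics.* Compare every entry of $P$ and $G_\alpha$ with every point of $\mathcal G$. Compare every $\beta_\alpha$ with every point of $\mathcal B$. Also record the signs of all minors of the $m\times(r+1)$ coefficient matrix of $\ell_1,\dots,\ell_m$.

These are the signs of $\exp(O(w^3\mathcal L))$ rational functions of degree $(wT)^{O(1)}$. By Lemma 15, they give $\exp(O(w^4\mathcal L))$ classes. Conditions 1 and 2 now hold within each class. If $r=0$, so does condition 3, and we are done.

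Call a point a *vertex* if it is the common zero of $r$ functions $\ell_i$ with independent linear parts. Label it by the first such tuple of indices. The value of any $\ell_j$ at a vertex is, up to a fixed sign, a ratio of two recorded minors. The class therefore determines the labeled vertices and their sign vectors.

Relaxing the strict inequalities that define $C_\pi$ gives a polytope in the cube. Since the cube's facets are among our hyperplanes, this polytope is the convex hull of the vertices that lie in it. The cell is nonempty exactly when there are such vertices and each strict inequality holds at one of them, as averaging the vertices shows. In that case the polytope is the closure of the cell.

The class thus determines which cells are nonempty. Through the incidences between vertices and hyperplanes, it also determines the labeled face lattices of their closures, and hence their dimensions.

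Triangulate each full-dimensional closure recursively, by coning its first vertex over the triangulations of the facets that do not contain it. This depends only on the labeled face lattice. Every face has at most $m$ facets, so each cell is divided into at most $m^r$ simplices. The same list of labeled simplices works throughout the class.

*Stage 3: fixing the volumes.* There are at most $(m+1)^{2r}$ simplices in total. By Cramer's rule and the determinant formula for volume, the squared volume of each is a rational function of $\theta$ of degree $(wT)^{O(1)}$.

Put $\nu_0=\epsilon\nu/m^r$. Compare each volume with the thresholds $\nu_0(1+\epsilon)^j$ for $j\ge0$, up to the first that exceeds $(2Z)^r$. There are $(wT\mathcal L/\epsilon)^{O(1)}$ thresholds. Lemma 15 shows that this refines each class into $\exp(O(w^4\mathcal L))$ parts.

Let $\theta,\theta'$ lie in one final class, and suppose $\operatorname{vol}C_\pi(\theta)\ge\nu$. The simplices of this cell with volume below $\nu_0$ contribute at most $\epsilon\nu$. Every other simplex keeps its volume within a factor $1+\epsilon$. Therefore
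$$\operatorname{vol}C_\pi(\theta')\ge\frac{\operatorname{vol}C_\pi(\theta)-\epsilon\nu}{1+\epsilon}\ge(1-2\epsilon)\operatorname{vol}C_\pi(\theta),$$
which is condition 3. ∎

### C.6 Proofs of Theorems 12 and 9

There are $\exp(O(w\log(2w)))$ choices of layer widths and parameter positions. For each, apply Lemmas 21 and 22 with $\epsilon/10$ in place of $\epsilon$, and take one parameter from every class. This proves Theorem 12.

The ramp loss is bounded and $1/\gamma$-Lipschitz. The best member of a $\gamma\epsilon/2$-cover therefore has risk within $\epsilon/2$ of the infimum over the class. Let $N$ be the size of the cover. By Hoeffding's inequality and a union bound, $O(\log(2N/\delta)/\epsilon^2)$ examples estimate all its risks within $\epsilon/4$ with probability at least $1-\delta$. Empirical risk minimization over the cover proves Theorem 9. ∎

## D Missing proofs from Section 4

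Suppose $\phi(x)-ax$ is bounded and $a\ne0$. Then $\phi(hx)/(ah)=x+O(1/h)$ uniformly in $x$, and this neuron's noise is divided by $ah$. By Lemma 18, affine register updates can therefore be performed with arbitrarily small error. We always choose $h$ and $\lambda$ last, so that these errors remain negligible over all $T$ steps.

### D.1 Proof of Proposition 11(a)

Let $n=T-1$ and $k=\lfloor\frac14\log_2T\rfloor$. Two registers that rotate by an angle $\omega$ and add the input compute $\sum_{t=1}^n\cos(\omega(n-t))\tilde u_t$.

Assign to the vectors $y\in\{-1,1\}^k$ distinct frequencies $\omega_y\in\{2\pi l/n:1\le l\le2^k\}$. Since $2^k<n/2$, the corresponding cosine sequences are orthogonal, with squared Euclidean norm $n/2$. For $1\le i\le k$, define
$$u_t^{(i)}=2^{-k-1}\sum_y y_i\cos(\omega_y(n-t))\in[-1/2,1/2].$$
At frequency $\omega_y$, the response to $u^{(i)}$ has mean $y_in2^{-k-2}$ and variance $\sigma^2n/2$.

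Use $s=\lfloor cw\rfloor$ such pairs, each with its own input coordinate and frequency, and let $o_T$ be the sum of their responses. Consider the $sk$ sequences that carry one $u^{(i)}$ in one coordinate and zeros elsewhere. Choosing the frequencies prescribes the signs of all the means.

These means have magnitude $\Omega(T^{3/4})$, while the standard deviation is at most $\sqrt{wT}\le T^{5/8}$. Since $T\ge w^4\ge C^4$ is large, the expectation of $S(o_T)$ has the prescribed sign and magnitude greater than $\gamma$. ∎

### D.2 Proof of Proposition 11(b)

Here $x-\phi(x)$ clips $x$ to $[-1,1]$. Any fixed continuous piecewise linear function that is constant near each of $\pm\infty$ is a linear combination of a constant and shifted, scaled clips. We use two such functions:

- $\chi$ takes values in $[0,1]$, and equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$;
- $g(x)$ equals $x$ for $|x|\le1/4$, and $0$ for $|x|\ge1/2$.

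Let $\gamma'$ be as in Section B.4. With probability at least $1-(\gamma'-\gamma)$, all noise coordinates have magnitude at most $\delta_2=O(\sigma\sqrt{\log T})$. On this event, each evaluation of $\chi$ or $g$ adds error $O(\delta_2)$. By assumption, $w\delta_2$ is at most a sufficiently small constant.

Let $n=\lfloor cw\rfloor$, with $5n<T$. Given bits $b_{j,i}$ for $1\le j,i\le n$, put $\theta_j=\sum_i2^{-5i}b_{j,i}$. Use Boolean inputs $e_j,f_i,v_i,f_0$, supplied as $0$ or $1/2$ and doubled when read. Start with $r=1$ and all other registers zero, and update simultaneously:
$$\begin{aligned}
&r\leftarrow2r,\qquad\Sigma\leftarrow\sum_iX_i,\qquad A_j\leftarrow\chi(16\theta_jr-32\Sigma),\\
&B_j\leftarrow\chi(A_j+e_j-1),\qquad B\leftarrow\sum_jB_j,\qquad E\leftarrow\chi(E)+\chi(B+f_0-1),\\
&X_i\leftarrow2\big[X_i-g(X_i)-g(X_i-2^{-5i}r-v_i)\big]+\chi(B+f_i-1).
\end{aligned}$$
The size is $O(n)$.

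To query $(j^*,i^*)$, hold $e_{j^*}=1$ and all other $e_j=0$. In the update from time $t$, set $v_i=1$ exactly when $t<5i$, and $f_i=1$ exactly when $t=5i-1$. Set $f_0=f_{i^*}$. At all times $B$ is within $O(n\delta_2)$ of $[0,1]$, so $\chi(B+f_i-1)$ vanishes when $f_i=0$.

We claim by induction on $t$ that
$$X_i(t)=b_{j^*,i}\,2^{t-5i}\,\mathbf 1[t\ge5i]+O(\delta_2).$$
In the bracket, exactly one $g$ term has its argument in $[-1/4,1/4]$, and the other term vanishes. The active term cancels the previous error in $X_i$ exactly. Only fresh noise remains, so the error does not accumulate.

It remains to check the bit inserted at time $5i$. At time $5i-4$, the induction hypothesis gives
$$16\theta_{j^*}r-32\Sigma=\sum_{l\ge i}2^{5(i-l)}b_{j^*,l}+O(n\delta_2).$$
This is within $1/4$ of $b_{j^*,i}$. The bit passes through $A_{j^*}$, $B_{j^*}$ and $B$, and enters $X_i$ at time $5i$, as claimed.

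The register $E$ receives $b_{j^*,i^*}$ and keeps it. Reading $E$ as in Section B.4 shatters the $n^2$ queries. ∎

### D.3 The activation $x+\sin x$

Use the updates $x\leftarrow8x$ and $o\leftarrow\phi(x)-x=\sin x$. The first is affine, so it can be made arbitrarily accurate. Start from
$$x=2\pi\sum_{t=0}^{n}8^{-t-1}d_t,\qquad d_t\in\{1,5\}.$$
Along the exact orbit, the fractional part of $x/(2\pi)$ at time $t$ lies in $[d_t/8,(d_t+1)/8]$. Hence $\sin x\ge1/\sqrt2$ if $d_t=1$, and $\sin x\le-1/\sqrt2$ if $d_t=5$.

Initialize $o$ at $\pm1$ according to the first bit. Under noise of magnitude at most $1/8$, the register $o$ is then a tape with $K_1=[1/2,3/2]$ and $K_0=-K_1$. The proof in Section B.4 applies to this tape and gives the conclusion of Theorem 7. ∎
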